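\documentclass[a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Convergence for the Newton Method in DC Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garc\'es used Kantorovich's theorem to give a condition under which Newton's method, started at 1\,pu, converges quadratically to the operating point of a dc microgrid. This paper proves that result directly, by showing that one explicit measure of the residual is at most squared by each Newton step. No convergence or fixed point theorem is used. The proof works under a weaker condition and gives radii for the location and the uniqueness of the solution. In master-slave operation, the condition and both radii are the best possible in terms of the original constants, and they correct the original voltage bound. Island operation and the approximated Newton method follow from the same estimates.
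\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{irect} current microgrids connect sources, storage and loads through power electronic converters. A converter that regulates its power injects a current inversely proportional to its voltage, so the steady state is described by non-linear equations. These may have several solutions or none. It is therefore useful to know, from the data of the grid alone, that Newton's method will find the solution near the nominal voltage.

Garc\'es \cite{garces} gave a test of this kind. His main result \cite[Prop.~1]{garces} concerns master-slave operation, and a companion result treats an island under droop control. Both rest on Kantorovich's theorem, which later work on dc power flow has also used \cite{javid}. That route needs a Lipschitz constant for the Jacobian on a suitable ball, a perturbation lemma for inverses, and an integral estimate of the Taylor remainder. The theorem itself then takes a joint induction on several bounds, as sketched in \cite{garces}. Its short proofs \cite{ortega,ferreira} instead analyze an auxiliary scalar Newton sequence and compare it with the true one.

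In this paper we replace this machinery with one inequality. For the function $1/v$, the error of linearization is known exactly. Using it, we find a number $H(v)$ such that
\[
H(v_k)<1 \quad\Longrightarrow\quad H(v_{k+1})\le H(v_k)^2 .
\]
The proof amounts to factoring a difference of two squares. The hypothesis of \cite{garces} gives $H(v_0)<1$, and the iterates converge. The location of the limit, its uniqueness and the quadratic rate then take one estimate each.

Several ingredients come from earlier work. As a test for the \emph{existence} of a solution, our weaker condition is known: it is covered by the analysis of the Z-bus iteration by Taheri and Kekatos \cite[Lemma~2]{taheri}. Similar conditions, with radii given by a scalar quadratic, appear for ac grids in \cite{bolognani,wang}. Checking that a hypothesis reproduces itself at the next iterate goes back to Kantorovich. Ferreira and Svaiter \cite{ferreira} rescale the equation and use invariant sets defined by the residual, as we do. A proximity measure that is squared by a Newton step is familiar from interior point methods \cite{roos}. Finally, general majorant theorems \cite{xwang} offer a longer route to sharp thresholds. Our contribution is the measure $H$ and the resulting proof, which uses none of these results.

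Section II recalls the model. Section III contains the whole proof of the main result, which ends with Corollary~\ref{cor:garces}, and then turns to island operation. Section IV treats the approximated Newton method. Section V evaluates the bounds on a test system, and Section VI concludes.

\section{Grid Model}

Products and quotients of vectors are taken entry by entry, and $e$ is the vector of ones. We use the maximum norm and the matrix norm it induces. The models are those of \cite{garces}, in per unit, after the constant admittance nodes have been removed by Kron reduction.

\subsection{Master-slave operation}

The master node has a known voltage $v_v$. The other terminals inject known powers $P\in\mathbb{R}^N$, of either sign. Their voltages $v\in\mathbb{R}^N$ satisfy
\begin{equation}
F(v)=\frac{P}{v}-Y_{pv}v_v-Y_{pp}v=0, \label{eq:master}
\end{equation}
where $Y_{pv}$ and $Y_{pp}$ are blocks of the reduced admittance matrix.

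\subsection{Island operation}

When the master is disconnected, droop control changes the injections to $P-C(v-v_n)$. Here $C$ is a diagonal matrix of gains and $v_n$ holds the reference voltages. If $Y_s$ is the reduced admittance matrix of the island, then
\begin{equation}
F(v)=\frac{P+Cv_n}{v}-Ce-Y_sv=0. \label{eq:island}
\end{equation}

\section{Newton method}

Newton's method with a flat start is
\begin{equation}
v_0=e,\qquad v_{k+1}=v_k-[DF(v_k)]^{-1}F(v_k). \label{eq:newton}
\end{equation}
We begin with \eqref{eq:master}. As in \cite{garces}, we assume that $Y_{pp}$ is non-singular, which holds for a connected grid, and we set
\[
\rho=\norm{Y_{pp}^{-1}},\quad \alpha=\norm{P},\quad
\mu=\norm{Y_{pv}v_v+Y_{pp}e}.
\]
If $\alpha=0$ the system is linear, and one step gives its only solution, within distance $\mu\rho$ of $e$. We therefore take $\alpha>0$ and write
\[
\sigma=\sqrt{\alpha\rho},\qquad \eps=(\alpha+\mu)\rho .
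\]

Multiplying $F$ by a constant invertible matrix changes neither its zeros nor its Newton iterates. Hence we may work with
\[
f(v)=Y_{pp}^{-1}F(v)=A\Big(\frac1v\Big)-v-Y_{pp}^{-1}Y_{pv}v_v ,
\]
where $A=Y_{pp}^{-1}\diag(P)$. Notice that $\norm{A}\le\sigma^2$ and $\norm{f(e)}\le\eps$. Every entry of $v$ is at least
\[
t(v)=1-\norm{v-e}.
\]

\begin{lemma}\label{lem:est}
If $t=t(v)>0$, $s=t(u)>0$ and $x\in\mathbb{R}^N$, then
\begin{gather}
\norm{f(u)-f(v)}\ge\Big(1-\frac{\sigma^2}{st}\Big)\norm{u-v}, \label{eq:a}\\
\norm{Df(v)x}\ge\Big(1-\frac{\sigma^2}{t^2}\Big)\norm{x}, \label{eq:b}\\
\norm{f(u)-f(v)-Df(v)(u-v)}\le\frac{\sigma^2}{st^2}\norm{u-v}^2. \label{eq:c}
\end{gather}
\end{lemma}

\begin{proof}
The three vectors on the left are, respectively,
\[
-(u-v)-A\frac{u-v}{uv},\qquad -x-A\frac{x}{v^2},\qquad A\frac{(u-v)^2}{uv^2}.
\]
Apply $\norm{A}\le\sigma^2$ and the triangle inequality.
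\end{proof}

For $t(v)>\sigma$, define
\[
H(v)=\frac{t(v)\,\norm{f(v)}}{(t(v)-\sigma)^2}.
\]
Since $t(v)\le1$, we have $\norm{f(v)}\le H(v)$.

\begin{lemma}\label{lem:square}
Suppose that $t(v)>\sigma$ and $H(v)<1$. Then the Newton successor $u$ of $v$ is defined, and
\[
t(u)>\sigma,\qquad \norm{u-v}\le H(v),\qquad H(u)\le H(v)^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:b}, $Df(v)$ is injective, so $Df(v)(u-v)=-f(v)$ defines $u$. Write $t=t(v)$, $s=t(u)$, $h=H(v)$ and $d=\norm{u-v}$. By \eqref{eq:b} again,
\[
\frac{t^2-\sigma^2}{t^2}\,d\le\norm{f(v)}=h\,\frac{(t-\sigma)^2}{t}.
\]
Cancelling the factor $(t-\sigma)/t$ leaves
\begin{equation}
d+\frac{\sigma d}{t}\le h\,(t-\sigma). \label{eq:key}
\end{equation}
Thus $d\le h$ and $d<t-\sigma$, so $s\ge t-d>\sigma$. Since $h<1$, \eqref{eq:key} also gives
\begin{equation}
\frac{\sigma d}{t}\le h\,(t-\sigma-d)\le h\,(s-\sigma). \label{eq:key2}
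\end{equation}
Now \eqref{eq:c} yields $s\norm{f(u)}\le(\sigma d/t)^2\le h^2(s-\sigma)^2$.
\end{proof}

We have $t(e)=1$ and $\norm{f(e)}\le\eps$, so Lemma~\ref{lem:square} applies at the flat start whenever
\begin{equation}
\sigma+\sqrt{\eps}<1. \label{eq:cond}
\end{equation}
To locate the solution we use the quadratic
\[
g(x)=x^2-(1+\eps-\sigma^2)x+\eps .
\]
Here $g(0)=\eps$ and $g(1)=\sigma^2$, while \eqref{eq:cond} gives $g(1-\sigma)=\sigma(\eps-(1-\sigma)^2)<0$. Hence $g$ has two roots $r$ and $R$, with
\[
0\le r<1-\sigma<R<1,\qquad (1-r)(1-R)=\sigma^2 .
\]

\begin{proposition}[Master-slave operation]\label{prop:main}
Assume \eqref{eq:cond}. Then the iterates \eqref{eq:newton} are well defined and converge at least quadratically to a solution $v_*$ of \eqref{eq:master}. Moreover, $\norm{v_*-e}\le r$, and $v_*$ is the only solution in the ball $\norm{v-e}<R$.
\end{proposition}

\begin{proof}
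\emph{Convergence.} Put $h=\eps/(1-\sigma)^2<1$. By Lemma~\ref{lem:square} and induction, $t_k=t(v_k)>\sigma$ and $H(v_k)\le h^{2^k}$ for all $k$. Both $\norm{v_{k+1}-v_k}$ and $\norm{f(v_k)}$ are therefore at most $h^{2^k}$. So the iterates converge to a point $v_*$ with $t(v_*)\ge\sigma>0$ and $f(v_*)=0$.

\emph{Location.} Let $x=\norm{v_*-e}$. Applied to $v_*$ and $e$, \eqref{eq:a} gives
\begin{equation}
\Big(1-\frac{\sigma^2}{1-x}\Big)x\le\eps, \label{eq:loc}
\end{equation}
which is $g(x)\ge0$. Since $x\le1-\sigma<R$, we get $x\le r$.

\emph{Uniqueness.} If $f(u)=0$ and $\norm{u-e}<R$, then $t(u)\,t(v_*)>(1-R)(1-r)=\sigma^2$. So \eqref{eq:a} forces $u=v_*$.

\emph{Rate.} By the definition of the Newton step,
\[
Df(v_k)(v_{k+1}-v_*)=f(v_*)-f(v_k)-Df(v_k)(v_*-v_k).
\]
Thus \eqref{eq:b} and \eqref{eq:c} give
\[
\norm{v_{k+1}-v_*}\le\frac{\sigma^2}{(1-r)(t_k^2-\sigma^2)}\,\norm{v_k-v_*}^2 .
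\]
The coefficients are bounded, because each $t_k$ exceeds $\sigma$ and $t_k\to t(v_*)\ge1-r>\sigma$.
\end{proof}

The result of Garc\'es is a special case. The first inequality below is implicit in \cite{garces}, where $\rho/(1-\alpha\rho)$ bounds a norm.

\begin{corollary}[{\cite[Prop.~1]{garces}}]\label{cor:garces}
Suppose that
\begin{gather}
\alpha\rho<1,\qquad \delta_0=\frac{(\alpha+\mu)\rho}{1-\alpha\rho}<1, \label{eq:g1}\\
\frac{\alpha\rho^2(1-\alpha\rho)(\alpha+\mu)}{(1-2\alpha\rho-\mu\rho)^3}<\frac14 . \label{eq:g2}
\end{gather}
Then \eqref{eq:newton} converges at least quadratically, and its limit is the unique solution of \eqref{eq:master} in a ball $\norm{v-e}<\delta$ with $\delta_0\le\delta<1$. Any $\delta\in(r,R]$ will do, for instance $\delta=1-\sqrt{\alpha\rho}$.
\end{corollary}

\begin{proof}
The hypotheses say that $1-\sigma^2-\eps>0$ and $4\sigma^2\eps(1-\sigma^2)<(1-\sigma^2-\eps)^3$. Since $1-\sigma^2-\eps\le1-\sigma^2$, they imply
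\begin{equation}
2\sigma\sqrt{\eps}<1-\sigma^2-\eps, \label{eq:cond2}
\end{equation}
which is \eqref{eq:cond} squared. So Proposition~\ref{prop:main} applies. Finally, \eqref{eq:loc} is an equality at $x=r$. Hence $\eps\le(1-\sigma^2)r$, that is, $\delta_0\le r$.
\end{proof}

\begin{remark}[Sharpness]\label{rem:sharp}
Condition \eqref{eq:cond} is equivalent to $\mu\rho+2\sqrt{\alpha\rho}<1$. For $\mu\rho<1$, this is the explicit power limit
\begin{equation}
\alpha<\frac{(1-\mu\rho)^2}{4\rho}. \label{eq:limit}
\end{equation}
Consider one load $P=-\alpha$, fed through a resistance $\rho$ by a master at voltage $1-\mu\rho$. This grid has the constants $\alpha,\rho,\mu$, and $f(1-x)=-g(x)/(1-x)$. Under \eqref{eq:limit}, its solutions are exactly $1-r$ and $1-R$. At the limit they merge into a double root, and beyond it there is no solution. So neither \eqref{eq:limit}, nor $r$, nor $R$ can be improved in terms of $\alpha,\rho,\mu$.
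\end{remark}

\begin{remark}[The radius in the original statement]
The statement in \cite{garces} does not quantify $\delta$ or say where uniqueness holds. It cannot be read as global uniqueness, or as a bound valid for every $\delta\ge\delta_0$. In the grid above, take $\rho=1$, $\mu=0$ and $\alpha=0.09$. The left side of \eqref{eq:g2} is below $0.014$ and $\delta_0=9/91<0.1$, yet the solutions are $0.9$ and $0.1$. The minimum voltage guaranteed in \cite[Remark~3]{garces} should therefore be $1-r$. By Remark~\ref{rem:sharp}, Corollary~\ref{cor:garces} covers every radius for which the statement holds in general. The discrepancy arises because the ball in Kantorovich's theorem, as used in \cite{garces}, is centered at $v_1$ rather than $e$. The Appendix treats that ball.
\end{remark}

\begin{remark}
The proof of \eqref{eq:a} uses only lower bounds on the entries of $u$ and $v$. Hence $v_*$ is the only solution of \eqref{eq:master} whose voltages all exceed $1-R$, and $1-R<\sigma<1/2$.
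\end{remark}

In island operation $Y_s$ may be singular, so we rescale by a different matrix. The rest of the argument is unchanged.

\begin{proposition}[Island operation]\label{prop:island}
Let $F$ be given by \eqref{eq:island}, and let $J=Y_s+\diag(P+Cv_n)$ be non-singular. Put $\alpha=\norm{P+Cv_n}>0$, $\gamma=\norm{J^{-1}}$ and $\xi=\norm{F(e)}$. If
\begin{equation}
\xi\gamma<1,\qquad 4\alpha\xi\gamma^2<(1-\xi\gamma)^2, \label{eq:condisland}
\end{equation}
then the conclusions of Proposition~\ref{prop:main} hold for \eqref{eq:island}, with
\[
\sigma^2=\frac{\alpha\gamma}{1+\alpha\gamma},\qquad
\eps=\frac{\xi\gamma}{1+\alpha\gamma}.
\]
\end{proposition}

\begin{proof}
Take $f=(1-\sigma^2)J^{-1}F$ and $A=(1-\sigma^2)J^{-1}\diag(P+Cv_n)$. Then $\norm{A}\le\sigma^2$, $\norm{f(e)}\le\eps$, and
\[
f(v)=A\Big(\frac1v+v\Big)-(1-\sigma^2)v+\text{constant}.
\]
We check Lemma~\ref{lem:est} for this $f$. The vector in \eqref{eq:c} is the same as before. The vectors in \eqref{eq:a} and \eqref{eq:b} have the form
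\[
-(1-\sigma^2)x-A\Big(\Big(\frac1{uv}-e\Big)x\Big),
\]
with $x=u-v$ in the first case and $u=v$ in the second. The entries of $v$ lie in $[t,2-t]\subseteq[t,1/t]$, and those of $u$ lie in $[s,1/s]$. Therefore
\begin{equation}
\Big\lVert\frac1{uv}-e\Big\rVert\le\frac1{st}-1, \label{eq:uv}
\end{equation}
and the triangle inequality gives \eqref{eq:a} and \eqref{eq:b}. Condition \eqref{eq:condisland} is \eqref{eq:cond2} for the present $\sigma$ and $\eps$, so \eqref{eq:cond} holds. The proofs of Lemma~\ref{lem:square} and Proposition~\ref{prop:main} now apply word for word.
\end{proof}

\begin{remark}
With the Lipschitz constant $2\alpha/(1-\delta)^3$ of \cite{garces}, Kantorovich's test for the island reads $\alpha\xi\gamma^2/(1-\xi\gamma)^3\le1/4$, with $\xi\gamma<1$. This implies \eqref{eq:condisland}. The companion result \cite[Prop.~2]{garces} is printed with $1/2$ in place of $1/4$, and without the inverse in $\gamma$. We make no claim about that printed form.
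\end{remark}

\section{Approximated Newton Method}

Freezing the Jacobian at the flat start gives the iteration $v_{k+1}=T(v_k)$, with $v_0=e$ and
\[
T(v)=v-[DF(e)]^{-1}F(v)=v-[Df(e)]^{-1}f(v).
\]
This method is given separate hypotheses in \cite{garces}. The ones above are already enough.

\begin{proposition}\label{prop:approx}
Under the hypotheses of Proposition~\ref{prop:main} or of Proposition~\ref{prop:island}, the iterates of $T$ satisfy $\norm{v_k-v_*}\le\beta^kr$, where
\[
\beta=\frac{\sigma^2}{1-\sigma^2}\Big(\frac1{(1-r)^2}-1\Big)<1 .
\]
\end{proposition}

\begin{proof}
We have $\beta<1$ because $\sigma<1-r$. Let $\norm{v-e}\le r$. Since $Df(e)(T(v)-e)=Df(e)(v-e)-f(v)$, the estimates \eqref{eq:b} and \eqref{eq:c} give
\[
(1-\sigma^2)\norm{T(v)-e}\le\eps+\frac{\sigma^2r^2}{1-r}=(1-\sigma^2)r,
\]
where the equality is $g(r)=0$. So the iterates stay in the ball $\norm{v-e}\le r$. In both modes of operation,
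\[
Df(e)(T(v)-v_*)=A\Big(\Big(\frac1{vv_*}-e\Big)(v-v_*)\Big).
\]
By \eqref{eq:b} and \eqref{eq:uv}, $\norm{T(v)-v_*}\le\beta\norm{v-v_*}$ on that ball.
\end{proof}

\section{Numerical Example}

We evaluate the bounds for the 21-node microgrid of \cite{garces}, taking the constants reported there as given. In master-slave operation they are $\alpha=0.8$, $\rho=0.2443$ and $\mu=0.1231$. In island operation they are $\alpha=19.9856$, $\gamma=0.0679$ and $\xi=0.6144$. Table~\ref{tab:values} shows the resulting values, rounded.

\begin{table}[tb]
\centering
\caption{Bounds for the 21-node microgrid}
\label{tab:values}
\begin{tabular}{|c|c|c|}
\hline
Quantity & Master-slave & Island\\
\hline\hline
$\sigma$ & 0.442 & 0.759\\
$\eps$ & 0.2255 & 0.0177\\
$h=\eps/(1-\sigma)^2$ & 0.72 & 0.30\\
$r$ & 0.316 & 0.045\\
$R$ & 0.714 & 0.397\\
$\beta$ & 0.28 & 0.13\\
\hline
\end{tabular}
\end{table}

Since $h<1$, both methods converge in both modes. This includes the approximated method on the island, whose convergence was observed in \cite{garces} but not certified. In master-slave operation, \eqref{eq:g2} holds up to $\alpha\approx0.87$, while \eqref{eq:limit} holds up to $\alpha\approx0.96$.

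\section{Conclusions}

Quadratic convergence of Newton's method in dc microgrids follows from the exact linearization error of $1/v$ and one induction on the number $H$. The argument needs no Lipschitz constant for the Jacobian, no integral remainder and no majorizing sequence. In master-slave operation it reaches the power limit at which a grid with the same constants can cease to have an operating point.

\begin{thebibliography}{9}

\bibitem{garces}
A.~Garc\'es, ``Analysis of convergence for the Newton method in DC microgrids,'' arXiv:1809.06795, 2018.

\bibitem{javid}
Z.~Javid, U.~Karaagac, I.~Kocar, and T.~Xue, ``DC grid load flow solution incorporating generic DC/DC converter topologies,'' \emph{Energy Reports}, vol.~9, pp.~951--961, 2023.

\bibitem{ortega}
J.~M. Ortega, ``The Newton--Kantorovich theorem,'' \emph{Amer. Math. Monthly}, vol.~75, no.~6, pp.~658--660, 1968.

\bibitem{ferreira}
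O.~P. Ferreira and B.~F. Svaiter, ``Kantorovich's theorem on Newton's method,'' arXiv:1209.5704, 2012.

\bibitem{taheri}
S.~Taheri and V.~Kekatos, ``Power flow solvers for direct current networks,'' arXiv:1807.03936, 2018.

\bibitem{bolognani}
S.~Bolognani and S.~Zampieri, ``On the existence and linear approximation of the power flow solution in power distribution networks,'' \emph{IEEE Trans. Power Syst.}, vol.~31, no.~1, pp.~163--172, 2016.

\bibitem{wang}
C.~Wang, A.~Bernstein, J.-Y. Le~Boudec, and M.~Paolone, ``Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks,'' arXiv:1602.08372, 2016.

\bibitem{roos}
C.~Roos and J.-Ph. Vial, ``A polynomial method of approximate centers for linear programming,'' \emph{Math. Programming}, vol.~54, pp.~295--305, 1992.

\bibitem{xwang}
X.~Wang, ``Convergence of Newton's method and inverse function theorem in Banach space,'' \emph{Math. Comp.}, vol.~68, no.~225, pp.~169--186, 1999.

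\end{thebibliography}

\appendix[The ball centered at the first iterate]

The form of Kantorovich's theorem quoted in \cite{garces} places the solution in the ball $\norm{v-v_1}\le\norm{v_1-v_0}$. We did not need this fact, but it also follows from \eqref{eq:cond}, because each Newton step is at most half as long as the one before.

Keep the notation of Lemma~\ref{lem:square}, and let $d'$ be the length of the step from $u$. Applying \eqref{eq:key} at $u$, then \eqref{eq:c}, then \eqref{eq:key2}, we get
\[
\frac{s+\sigma}{s}\,d'\le\frac{s\norm{f(u)}}{s-\sigma}
\le\frac{(\sigma d/t)^2}{s-\sigma}\le\frac{\sigma d}{t}.
\]
Since $s+\sigma\le t+d+\sigma<2t$, it follows that
\[
d'\le\frac{s\sigma}{s+\sigma}\cdot\frac dt\le\frac{s+\sigma}{4}\cdot\frac dt\le\frac d2 .
\]
Summing the steps gives $\norm{v_*-v_1}\le\norm{v_1-v_0}$.

Conditions \eqref{eq:g1} and \eqref{eq:g2} do not imply uniqueness in this ball. The grid of Remark~\ref{rem:sharp} with $\rho=1$, $\alpha=0.01$ and $\mu=0.48$ satisfies both. Its ball is the interval $[1/99,1]$, which contains the two solutions $0.5$ and $0.02$.

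\end{document}
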